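# How Much Bias Can Pass a Pretrend Test? Sharp Bounds for Counterfactual Estimators under Persistent Markov Confounding

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines what the diagnostics of Liu, Wang and Xu (2024) can guarantee in a stationary panel with treatment reversal. The unobserved confounder is a Markov chain with a bounded effect on the outcome. In each period, with probability at least $b$, an untreated unit stays untreated and its confounder stays unchanged. Suppose $b>1/2$ and the first period after each treatment exit is dropped. If $S$ population pretreatment coefficients are zero, the largest possible bias in the first treated period is exactly $((1-b)/b)^S$ times the bound on the confounder. If sufficiently many are within a small $\theta$ of zero, it has order $\theta^{2-1/b}\sqrt{\log(1/\theta)}$. With $n$ observations, known $b$, bounded fixed effects and a short follow-up of treatment dates, the minimax rate for the first-period effect is $n^{-(1-1/(2b))}$ up to logarithms, when error is weighted by the share of onsets. For $b<1/2$ this effect is not identified in general. Later effects are not identified in general for any $b<1$ when treatment may depend on its own lag.

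## 1. Introduction

Researchers who use time-series cross-sectional data usually defend their estimates by showing that nothing happens before the treatment begins. Liu, Wang and Xu (2024, henceforth LWX) develop this practice for treatments that switch on and off. Their fixed effects counterfactual (FEct) estimator imputes untreated outcomes from a two-way model. Their diagnostics average its prediction errors by the time remaining until the next onset and compare the averages with an equivalence range.

Two choices in this procedure are left to convention: the number of placebo periods and the width of the range. Neither is tied to the bias of the estimate. LWX prove unbiasedness when the outcome model is correct, but their results do not say how much bias can remain when it is incorrect and the tests pass. In general, a pretrend test need not protect against bias (Kahn-Lang and Lang 2020; Roth 2022).

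We answer this question for a nonparametric class of time-varying confounders. The confounder is a stationary Markov chain of any dimension, with a bounded effect on the outcome. Treatment depends on it and on the previous treatment status. The key restriction is *inertia*: with probability at least $b$ per period, an untreated unit neither adopts the treatment nor changes its latent state. Some units then wait in the very state from which they later adopt, so selection at onset leaves a trace in earlier periods. A confounder can cancel this trace, but when $b>1/2$, each further cancellation requires a larger confounder.

The paper makes two contributions. First, we find the exact worst-case bias in the first treated period among models whose population pretrend lies in a given range, after dropping the first period following each exit. For $b>1/2$, this bias falls geometrically in the number of exactly flat periods. As a function of the equivalence threshold, it falls only like a fractional power.

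Second, we show how far any other method could improve on FEct and its diagnostics. With $n$ observations and $b>1/2$, the best attainable error for the first-period effect is $n^{-(1-1/(2b))}$ up to logarithms, under the loss and sampling conditions of Section 4. An estimator that weights observations by their time to the next onset attains it. Explicit examples show that identification fails for $b<1/2$, and that it fails after the first treated period for every $b<1$.

The closest work on pretrends assumes a link between violations before and after onset (Rambachan and Roth 2023; Mikhaeil and Harshaw 2026; de Chaisemartin 2026), or benchmarks one against the other (Wang et al. 2026). Dette and Schumann (2024) develop equivalence tests for the pretreatment violations. Ghanem, Sant'Anna and Wüthrich (2022) ask which selection mechanisms are compatible with parallel trends, and Wang and Xu (2026) allow selection on stable latent attributes and past outcomes. We derive the link from the assignment process and show that it is sharp. We know of no earlier sharp bound or minimax rate of this kind.

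Two ideas come from elsewhere. Future treatment has been used to detect confounding (Flanders et al. 2011) and as a proxy for it (Deaner 2018). Proxy and hidden Markov methods obtain identification from rank or completeness conditions (Hu and Shum 2012; Miao, Geng and Tchetgen Tchetgen 2018; Ishimaru 2026), which our main results do not impose. Our analytic method comes from lossy population recovery (Moitra and Saks 2013; De, O'Donnell and Servedio 2017). In particular, we follow Polyanskiy, Suresh and Wu (2017) in studying a binomial linear program through generating functions on tangent discs and pairing it with Le Cam's method. Their threshold of one half separates parametric from slower rates, while ours separates polynomial rates from nonidentification.

The analysis has limitations. Stationarity excludes staggered adoption, and we assume no carryover effects. The researcher must supply $b$ and the bound on the confounder. For reversible confounders that move in every period, such as Gaussian AR(1) processes, we prove only a qualitative result.

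## 2. A Markov Framework

**Setup.** There are $N$ units and $T$ periods. Let $D_{it}\in\{0,1\}$ be the treatment and $\delta_{it}=Y_{it}(1)-Y_{it}(0)$ its effect, which may vary freely across cells. The confounder $U_{it}$ takes values in a standard Borel space. We often omit the index $i$.

**Assumption 1** (*Outcome model*) $Y_{it}(0)=\alpha_i+\xi_t+h(U_{it})+\varepsilon_{it}$. Here $\alpha_i$ and $\xi_t$ are constants and $h$ is unknown and bounded. The errors have mean zero, and their array is independent of all confounders and treatments.

**Assumption 2** (*Markov assignment*) The processes $(U_{it},D_{it})_{t\in\mathbb Z}$ are independent copies of a stationary Markov chain. Given the past, $U_t$ is drawn from a kernel $P(U_{t-1},\cdot)$, and then $D_t=1$ with probability $e_{D_{t-1}}(U_t)$. Onsets occur with positive probability.

The kernel $P$ and the functions $e_0,e_1$ are unknown. Treatment spells may be very persistent, and exit may be confounded too.

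**Assumption 3** (*Inertia*) For a given $b\in(0,1)$ and every state $u$,
$$(1-e_0(u))\,P(u,\{u\})\ge b.$$

For example, the assumption holds with $b=0.72$ if the onset probability never exceeds $0.1$ and the confounder changes with probability at most $0.2$ per period. Throughout, we write
$$\rho=\frac{1-b}{b},\qquad \gamma=1-\rho=2-\frac1b .$$
Positive constants $c$ and $C$ depend only on $b$ and may change from line to line.

**Estimands.** As in LWX, $ATT_s$ is the average effect in the $s$th period of a treatment spell, and $ATT$ is the average over all treated cells.

We drop the first untreated period after each exit, from both the fit and the pretrend plot. FEct is therefore fitted on cells of type $F=\{D_{-1}=D_0=0\}$, where time $0$ denotes the cell in question. Its population version minimizes expected squared error on these cells and imputes $\alpha_i+\xi_t+\mathbb E[h(U_0)\mid F]$. When studying the diagnostics, we absorb this mean into the fixed effects and choose units so that
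$$\mathbb E[h(U_0)\mid F]=0,\qquad |h|\le1. \tag{1}$$

For $s\ge0$, define
$$A_s=\{D_{-1}=\dots=D_{s-1}=0,\ D_s=1\},\qquad \beta_s=\mathbb E[h(U_0)\mid A_s],$$
with $\beta_s=0$ if $A_s$ has probability zero. For $s\ge1$, $\beta_s$ is the population value of the dynamic treatment effects plot $s$ periods before onset. The unobservable $\beta_0$ is the population bias of FEct for $ATT_1$.

## 3. Diagnostics

Let $\Delta(\theta,S)$ be the supremum of $|\beta_0|$ over models that satisfy Assumptions 1–3 and (1) and have $|\beta_s|\le\theta$ for $s=1,\dots,S$. It is the largest bias compatible with a pretrend inside the equivalence range. All proofs are in the Supplementary Information (SI).

### 3.1. Placebo Periods

For a sequence $x=(x_k)_{k\ge0}$, define its binomial averages
$$\bar x_s=\sum_{k=0}^s\binom sk(1-b)^kb^{s-k}x_k .$$

**Proposition 1** (*Exact worst-case bias*) For every $b\in(0,1)$, $\theta\ge0$ and integer $S\ge1$,
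$$\Delta(\theta,S)=\max\bigl\{x_0:\ |x_k|\le1\ (0\le k\le S),\ \ |\bar x_s|\le\theta\ (1\le s\le S)\bigr\}. \tag{2}$$
A confounder with finitely many states attains this value. In particular,
$$\Delta(0,S)=\min\{1,\rho^S\}.$$

A search over all Markov confounders thus reduces to a linear program in $S+1$ variables. If $b>1/2$, a pretrend that is flat at all leads implies zero bias at onset. If $b\le1/2$, no finite number of flat periods improves on the trivial bound of one.

**Remark 1: Leaving one period out.** LWX refit the model without the period being tested. In the population, this replaces $\beta_s$ by $\beta_s/(1-q_s)$, where $q_s=\Pr(A_s\mid F)$. The coefficients grow in magnitude, so the bound $\Delta(\theta,S)$ still applies. It also remains the supremum, because $q_s$ can be made arbitrarily small in the example that attains (2).

**Remark 2: Pooling the placebo periods.** The placebo test of LWX averages $S=3$ periods. If only the pooled average of $S$ periods is known to be zero, the worst-case bias is
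$$\min\Bigl\{1,\ \frac{S}{b+b^2+\dots+b^S}-1\Bigr\}. \tag{3}$$
This is nondecreasing in $S$. Pooling may reduce sampling noise, but it gives up most of the guarantee, as Table 1 shows.

**Table 1. Worst-Case Bias When the Placebo Coefficients Are Zero**

| $b$ | One period | Three periods, pooled | Three periods, separately |
|---|---|---|---|
| 0.50 | 1 | 1 | 1 |
| 0.60 | 0.667 | 1 | 0.296 |
| 0.75 | 0.333 | 0.730 | 0.037 |
| 0.90 | 0.111 | 0.230 | 0.0014 |

*Note:* Entries are population biases for $ATT_1$, as fractions of the bound on $h$.

### 3.2. Two Extensions

**A nonzero equivalence range.** An equivalence test can establish only that the coefficients are small. The next result gives the cost of this tolerance.

**Proposition 2** (*Sharp dependence on the threshold*) Let $1/2<b<1$. For all sufficiently small $\theta>0$ and all $S\ge2\log^2(1/\theta)$,
$$c\,\theta^{\gamma}\sqrt{\log(1/\theta)}\ \le\ \Delta(\theta,S)\ \le\ C\,\theta^{\gamma}\sqrt{\log(1/\theta)} .$$
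The lower bound holds for every $S\ge1$.

Because $\gamma<1$, the bias can exceed any fixed multiple of the threshold, however many periods are tested. When $b=2/3$, for instance, halving the worst-case bias asymptotically requires a threshold four times smaller.

**Confounders that always move.** Reversibility of the confounder can replace inertia for the qualitative conclusion.

**Proposition 3** (*Reversible confounders*) Suppose Assumptions 1–2 and (1) hold and $\sup e_0<1$. Let $\pi$ be the law of $U_0$, and suppose $P$ is self-adjoint and injective on $L^2(\pi)$. If $\beta_s=0$ for all $s\ge1$, then $\beta_0=0$.

The condition on $P$ holds for a stationary Gaussian AR(1) process with a nonzero coefficient.

## 4. Counterfactual Estimators

The pretrend plot uses only part of the data. Post-exit residuals or higher moments of the outcome might seem to allow better guarantees. We now show that they cannot improve the exponent $\gamma$.

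**Setup.** Let $\mathcal P_b$ contain the models satisfying Assumptions 1–3 with $|\alpha_i|,|\xi_t|,|h|\le1$ and $\mathbb E\varepsilon_{it}^2\le1$. We do not center $h$ here. Put $n=NT$. Outcomes are observed in periods $1,\dots,T$, and treatment status in periods $0,\dots,T+\lceil\log^2n\rceil$.

The target $ATT_1^{n}$ is the average of $\delta_{it}$ over the $n_1$ onsets in periods $1,\dots,T$. The class contains models with very few onsets, so we weight the error by their share:
$$R_n(b)=\inf_{\widehat{ATT}_1}\ \sup_{\mathcal P_b}\ \mathbb E\Bigl[\frac{n_1}{n}\,\bigl|\widehat{ATT}_1-ATT_1^{n}\bigr|\Bigr].$$
The loss is zero when $n_1=0$. The infimum is over all estimators, which may depend on $b$. Since $n_1\le n$, lower bounds on $R_n(b)$ also apply to the unweighted error.

**Estimation strategy.** For $b>1/2$, set $\tau=(\rho/2)\log n$ and $L=\lceil(1+1/\rho)\tau^2\rceil$. For large $n$, $L\le\log^2n$.

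**Step 1.** With $r=1-1/\tau$, compute $w_0=1,w_1,\dots,w_L$ from the expansion
$$\exp\Bigl(-\frac{2\tau rz}{1-rz}\Bigr)=\sum_{s\ge0}w_sz^s. \tag{4}$$

**Step 2.** Set $W_{it}=w_s$ if $D_{i,t-1}=0$ and the unit's first treated period from $t$ onward is $t+s$, with $s\le L$. Otherwise set $W_{it}=0$.

**Step 3.** Report $\widehat{ATT}_1=n_1^{-1}\sum_{i=1}^N\sum_{t=1}^TW_{it}Y_{it}$.

Like FEct, this estimator weights all onsets equally and subtracts a weighted sum of untreated outcomes.

**Proposition 4** (*Minimax rate*) The following hold for all sufficiently large $n$, whatever the ratio of $N$ to $T$.

(a) If $1/2<b<1$, then
$$c\,n^{-\gamma/2}(\log n)^{-3}\le R_n(b)\le C\,n^{-\gamma/2}\log n .$$
The estimator above attains the upper bound. The lower bound holds even if the fixed effects and the entire treatment paths are known.

(b) If $b<1/2$, then $R_n(b)\ge c$. Moreover, two models in $\mathcal P_b$ generate the same distribution of data and have different values of $ATT_1$.

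The classes are nested, so (a) also shows that $R_n(1/2)$ cannot decay at any polynomial rate.

**Remark 3: Other diagnostics.** For $b>1/2$, the proof gives a model in which the population bias of FEct is at least $cn^{-\gamma/2}(\log n)^{-3}$, far above $n^{-1/2}$. Its data distribution is within total variation distance $1/4$ of a model in which FEct is unbiased. The rejection probabilities of any test in these two models therefore differ by at most $1/4$.

**Proposition 5** (*Later effects are not identified*) For every $b\in(0,1)$ and $\epsilon>0$, there are two five-state models in $\mathcal P_b$ that generate the same distribution of data and have the following properties.

(a) At every untreated cell, $h(U_t)$ has mean zero given the entire treatment path. Hence all population pretreatment and post-exit coefficients vanish.

(b) The values of $ATT_s$ differ for every $s\ge2$. The overall $ATT$ is above $1-\epsilon$ in one model and below $-(1-\epsilon)$ in the other.

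**Remark 4: Treatment without state dependence.** The models in Proposition 5 have $e_0\ne e_1$. If $e_0=e_1$, the upper bounds in Propositions 1 and 2 hold for the overall $ATT$, with no post-exit period dropped.

## 5. Examples

Three constructions give the lower bounds. All use an *at-risk state*, in which $e_0=\eta:=(1-b)/2$ and the confounder stays with probability $2b/(1+b)$. In each period, a previously untreated unit in this state adopts with probability $\eta$, leaves without adopting with probability $\eta$, and otherwise remains. Adoption and departure are therefore equally likely to come first. The time until one of them occurs is geometric with mean $1/(1-b)$ and is independent of which it is.

Unless stated otherwise, every other state has $e_0=0$ and staying probability $b$. Assumption 3 thus holds in each example. We set $\alpha_i=\xi_t=0$ and fix any admissible error distribution.

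**A ring.** The states are $0,\dots,M$, with $M\ge2S+2$. On leaving $k\ge1$ the confounder moves to $k-1$, and on leaving $0$ it moves to $M$. State $0$ is at risk. We set $e_1(0)=1$ and $e_1=0$ elsewhere. Given a sequence $x$, let $h(k)=x_k$ for $k\le S$, and let $h$ be constant on the remaining states. For $b=3/4$, the values $(x_0,x_1,x_2,x_3)=(1/27,-1/9,1/3,-1)$ give three flat periods and a bias of $1/27$.

**A shock followed by a countdown.** The confounder moves through independent cycles. Each begins in a rest state $*$. On leaving rest, the unit draws three marks, which are stored in its state until the cycle ends:

- a type, *live* with probability $2/3$ and *decoy* with probability $1/3$;
- an independent integer $J\ge0$, with $\Pr(J=k)=\nu_k\propto(k+1)^{-3}$;
- a sign $\sigma\in\{-1,1\}$, with conditional mean $a_J$ in live cycles and $-a_J$ in decoy cycles, where $a_k\in[-1,1]$ are parameters.

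The unit then passes through phases $J,J-1,\dots,0$ and returns to rest. Only phase $0$ of a live cycle is at risk. We set $h=\sigma$ in the first phase, $J$, and $h=0$ elsewhere. We set $e_1(*)=0$ and $e_1=1$ elsewhere. Finally, $\delta_{it}=-h(U_{it})$, so treated outcomes are pure noise. The decoys ensure that cycles without an onset reveal nothing about $a$.

**A late shock.** The states are rest, live, decoy, $+$ and $-$. On leaving rest, the confounder moves to live with probability $2/3$ and otherwise to decoy. Live is at risk and leads to $+$, while decoy leads to $-$. The states $\pm$ have staying probability $b'\in[b,1)$ and lead to rest. We set $h(\pm)=\pm1$ and $h=0$ elsewhere, with $e_1$ and $\delta$ as in the countdown.

## 6. Conclusion

For bounded, stationary Markov confounders with inertia above one half, the test for no pretrend bounds the bias of FEct at onset. We have found the exact bound and shown that no estimator improves on its exponent. Researchers who find these assumptions plausible can proceed as follows.

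- Drop the first period after each exit, and examine the placebo periods separately.
- Use (2) to translate the equivalence range into a bound on bias, for several values of $b$ and of the size of the confounder.
- Read the result as a statement about the first treated period. When treatment depends on its own lag, later effects need further assumptions.

---

# Supplementary Information

## A. Proofs

Write $e=e_0$, $p_s=\Pr(A_s)$ and $\mu(\cdot)=\Pr(U_0\in\cdot,\ D_{-1}=0)$. Define the kernel $B(u,\cdot)=(1-e(u))P(u,\cdot)$. The Markov property gives
$$p_s=\int B^se\,d\mu,\qquad p_s\beta_s=\int h\,B^se\,d\mu. \tag{A1}$$
Under Assumption 3, $B=bI+(1-b)K$, where $K$ is a nonnegative kernel with total mass at most one.

For a power series $g$, let $\|g\|$ be the sum of the absolute values of its coefficients. Put $\kappa=\gamma/\rho=(2b-1)/(1-b)$.

### A.1. Auxiliary Lemmas

**Lemma 1.** Under Assumptions 2–3 with $|h|\le1$, there is a sequence with $|x_k|\le1$ such that $\bar x_s=(p_s/p_0)\beta_s$ for all $s\ge0$. Moreover, $p_s\le p_0$.

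*Proof.* By stationarity,
$$\mu B=\Pr(U_1\in\cdot,\ D_{-1}=D_0=0)\le\Pr(U_1\in\cdot,\ D_0=0)=\mu .$$
Hence $\mu K\le\mu$. Set $x_k=p_0^{-1}\int h\,K^ke\,d\mu$. Then $|x_k|\le p_0^{-1}\int e\,d\mu=1$. Expanding $(bI+(1-b)K)^s$ in (A1) gives the identity. Finally, $A_s\subset\{D_{s-1}=0,D_s=1\}$, an event of probability $p_0$. ∎

**Lemma 2.** Let $b>1/2$, $\tau\ge2$ and $L=\lceil(1+1/\rho)\tau^2\rceil$. The polynomial $w(z)=\sum_{s\le L}w_sz^s$ defined by (4) satisfies
$$\max_s|w_s|\le e^\tau,\qquad \|w\|\le\sqrt\tau\,e^\tau,\qquad \|w(b+(1-b)\,\cdot)\|\le C\sqrt\tau\,e^{-\kappa\tau}.$$

*Proof.* Let $f(z)=\exp(-2\tau z/(1-z))$. For $|y|<1$ we have $\operatorname{Re}\,2/(1-y)\ge1$. Therefore, for $0\le a<1$,
$$|f(a+(1-a)y)|\le\exp\Bigl\{\tau\Bigl(2-\frac1{1-a}\Bigr)\Bigr\}. \tag{A2}$$
If $g$ is analytic and bounded by $m$ on the unit disc and $0\le r'\le r$, then Parseval's identity and the Cauchy–Schwarz inequality give
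$$\|g(r'\cdot)\|\le m(1-r^2)^{-1/2}\le m\sqrt\tau. \tag{A3}$$
Taking $a=0$ yields $|w_s|\le e^\tau r^s$ and $\|w\|\le\|f(r\,\cdot)\|\le\sqrt\tau e^\tau$.

Next, $r(b+(1-b)y)=a+(1-a)r'y$ with $a=rb$ and $r'=r(1-b)/(1-rb)\le r$. Also,
$$\frac1{1-rb}\ge\frac1{1-b}-\frac{b}{\tau(1-b)^2}.$$
Thus (A2) and (A3) give $\|f(r(b+(1-b)\,\cdot))\|\le C\sqrt\tau e^{-\kappa\tau}$.

Since $1+1/\rho=\kappa+2$, the terms of $f(rz)$ beyond degree $L$ have norm at most $\tau e^{\tau-L/\tau}\le e^{-\kappa\tau}$. Substituting $z=b+(1-b)y$ does not increase this norm. The last claim follows. ∎

For the next two lemmas, define
$$\Phi_\tau(y)=\exp\Bigl(-\tau\frac{1+y}{1-y}\Bigr),\qquad m_\tau(k)=\min\Bigl\{\tau^{-1/2},\frac{\tau^3}{(k+1)^3}\Bigr\}.$$
The function $\Phi_\tau$ is analytic and bounded by one on the unit disc.

**Lemma 3.** Let $H$ be a rational function with no pole on the unit circle, a zero at $-1$, and a zero of order at least seven at $1$. For $\tau\ge1$ and $k\ge0$, the $k$th Fourier coefficient of $H\Phi_\tau$ on the circle has modulus at most $C_Hm_\tau(k)$.

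*Proof.* On the circle, $\Phi_\tau(e^{it})=\exp(-i\tau\cot(t/2))$. For $j\le3$ and $|t|\le\pi$, its $j$th derivative is $O(\tau^j|t|^{-2j})$. The zero at $1$ makes the product a $C^3$ periodic function with third derivative $O(\tau^3)$. Integrating by parts three times gives the bound $C_H\tau^3/(k+1)^3$.

For the other bound, we use van der Corput's lemma (Stein 1993, Chapter VIII, §1.2). If $\phi$ is real and smooth with $|\phi''|\ge\Lambda$ on an interval, and $v$ is smooth, then
$$\Bigl|\int e^{i\phi}v\Bigr|\le C_0\Lambda^{-1/2}\Bigl(\sup|v|+\int|v'|\Bigr),$$
where $C_0$ is absolute. On $(0,2\pi)$, our phase is $\phi(t)=-\tau\cot(t/2)-kt$, and
$$|\phi''(t)|=\frac{\tau|\cos(t/2)|}{2\sin^3(t/2)}\ge\frac{\tau|t-\pi|}{2\pi}.$$
Consider the two intervals where $\pi2^{-j-1}\le|t-\pi|<\pi2^{-j}$. Because $H(-1)=0$, the supremum and total variation of $H(e^{it})$ on them are $O(2^{-j})$. They therefore contribute $O(2^{-j/2}\tau^{-1/2})$. For $j=0$, this follows by taking limits over compact subintervals. Summing over $j\ge0$ completes the proof. ∎

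**Lemma 4.** Let $b>1/2$ and $\tau\ge1/(1-b)$. There is a real sequence with $x_0=1$ such that
$$|x_k|\le Ce^{(2b-1)\tau}m_\tau(k)\quad(k\ge0),\qquad |\bar x_s|\le Ce^{-(1-b)\tau}m_\tau(s)\quad(s\ge1).$$

*Proof.* Let $\varphi$ be the real multiple of
$$y(1+y)\Bigl(y+\frac{1-b}{1+b}\Bigr)(1-y)^7$$
with $\varphi(-\rho)=1$. It exists because $(1-b)/(1+b)<\rho<1$. Put $G=e^{(2b-1)\tau}\varphi\,\Phi_\tau$. Then $G(0)=0$, and $G(-\rho)=1$ because $(1-\rho)/(1+\rho)=2b-1$. Hence
$$X(y)=\frac{\rho\,(1-G(y))}{\rho+y}=\sum_{k\ge0}x_ky^k$$
is bounded and analytic on the unit disc, with real coefficients and $x_0=1$.

The $x_k$ are the Fourier coefficients of the boundary values of $X$. On the circle, $\rho/(\rho+y)$ has only negative frequencies. Lemma 3 with $H=\rho\varphi/(\rho+y)$ therefore gives the first bound.

Let $\zeta(z)=(1-b)z/(1-bz)$. Direct calculation gives
$$\rho+\zeta=\frac{\rho}{1-bz},\qquad \frac{1+\zeta}{1-\zeta}=b+(1-b)\frac{1+z}{1-z}.$$
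Summing the binomial series, we obtain for $|z|<1$
$$\sum_{s\ge0}\bar x_sz^s=\frac{X(\zeta(z))}{1-bz}=1-e^{-(1-b)\tau}\varphi(\zeta(z))\,\Phi_{(1-b)\tau}(z).$$
The only pole of $\varphi\circ\zeta$ is $1/b$. Since $\zeta(-1)=-(1-b)/(1+b)$ and $\zeta(1)=1$, it satisfies the conditions of Lemma 3. The second bound follows, as $m_{(1-b)\tau}\le Cm_\tau$. ∎

### A.2. Bias That Passes the Diagnostics

**Proof of Proposition 1.** If $|\beta_s|\le\theta$ for $1\le s\le S$, the sequence of Lemma 1 and its negative are feasible in (2), and $x_0=\beta_0$. This proves the upper bound.

Conversely, take a feasible $x$ and the ring of Section 5. For every $k<M$, the expected number of periods per circuit with $U_t=k$ and $D_{t-1}=0$ is $1/(1-b)$. Thus $\mu(k)=\mu(0)$ for all $k<M$.

A full circuit takes more than $S$ periods. An onset $s\le S$ periods after a visit to state $k$ therefore requires exactly $k$ moves, so
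$$B^se(k)=\eta\binom sk(1-b)^kb^{s-k}.$$
By (A1), $p_s=\eta\mu(0)$ and $\beta_s=\bar x_s$ for $0\le s\le S$.

On the event $F$, states $0,\dots,S$ have total mass at most $(S+1)\mu(0)$, and the remaining states have at least this mass. The constant value of $h$ on the remaining states can thus be chosen in $[-1,1]$ so that (1) holds. This proves (2).

When $\theta=0$, the constraints form a triangular system whose solutions are $x_k=x_0(-1/\rho)^k$. The largest feasible $x_0$ is $\min\{1,\rho^S\}$. ∎

**Proof of Remarks 1, 2 and 4.** Removing $A_s$ from $F$ changes the fitted constant from $0$ to $-q_s\beta_s/(1-q_s)$, which gives the formula in Remark 1. In the ring, $q_1=\dots=q_S\to0$ as $M\to\infty$. Multiplying an optimal $x$ by $1-q_1$ shows that the supremum is unchanged.

The pooled average, whether held out or not, vanishes exactly when $\sum_{s=1}^Sp_s\beta_s=0$. By Lemma 1, this says that $\sum_{s=1}^S\bar x_s=0$. The coefficients of the $x_k$ in this equation are nonnegative and sum to $S$. The coefficient of $x_0$ is $b+\dots+b^S$. Maximizing $x_0$ subject to $|x_k|\le1$ gives (3), and the ring attains it.

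If $e_0=e_1$, delete the condition $D_{-1}=0$ from $F$, $A_s$ and $\mu$. Then (A1) still holds, $\mu B\le\mu P=\mu$, and $p_s\le p_0$. Lemma 1 follows as before, and $\beta_0$ is now the bias for the overall $ATT$. ∎

**Proof of Proposition 2.** For the upper bound, take $\tau=\rho\log(1/\theta)$ in Lemma 2. Then $L\le2\log^2(1/\theta)\le S$ for small $\theta$. If $v_k$ are the coefficients of $w(b+(1-b)y)$, then $\sum_{s\le L}w_s\bar x_s=\sum_kv_kx_k$. Since $w_0=1$, every feasible $x$ satisfies
$$|x_0|\le C\sqrt\tau\,e^{-\kappa\tau}+\theta\sqrt\tau\,e^{\tau}\le C\theta^\gamma\sqrt{\log(1/\theta)}.$$

For the lower bound, take $\tau=b^{-1}\log(1/\theta)$ in Lemma 4. Multiply its sequence by $\sqrt\tau e^{-(2b-1)\tau}/C$, with $C$ from that lemma. The result has $|x_k|\le1$ for all $k$ and $|\bar x_s|\le e^{-b\tau}=\theta$ for all $s\ge1$. Its first term is $c\,\theta^\gamma\sqrt{\log(1/\theta)}$. Apply Proposition 1. ∎

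**Proof of Proposition 3.** Let $Q$ denote multiplication by $1-e$. The operator $V=Q^{1/2}PQ^{1/2}$ is an injective self-adjoint contraction on $L^2(\pi)$, and $B=Q^{1/2}VQ^{-1/2}$. Since $\mu\le\pi$, the functions $g=Q^{1/2}(h\,d\mu/d\pi)$ and $v=Q^{-1/2}e$ are bounded. By (A1), $p_s\beta_s=\langle g,V^sv\rangle$ for all $s\ge0$.

If these terms vanish for $s\ge1$, then $p_0\beta_0=\langle g,(I-V^2)^kv\rangle$ for every $k$. By the spectral theorem, $(I-V^2)^k$ converges strongly to the projection onto $\ker V=\{0\}$. Hence $\beta_0=0$. ∎

### A.3. Limits for All Estimators

**Proof of Proposition 4.**

*Upper bound.* Onsets receive weight one, and all other cells with nonzero weight are untreated. The loss is therefore at most $n^{-1}|\sum_{i,t}W_{it}Y_{it}(0)|$.

Let $\mathcal F_{it}$ be generated by the entire error array, unit $i$'s confounders through period $t$, and its treatments through $t-1$. Then $Y_{it}(0)$ is $\mathcal F_{it}$-measurable and has bounded second moment. Moreover,
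$$\mathbb E[W_{it}\mid\mathcal F_{it}]=\mathbf 1\{D_{i,t-1}=0\}\,(w(B)e)(U_{it}).$$
Since $0\le K^ke\le1$, Lemma 2 bounds this in absolute value by $C\sqrt\tau e^{-\kappa\tau}$.

Put $Z_{it}=(W_{it}-\mathbb E[W_{it}\mid\mathcal F_{it}])Y_{it}(0)$. Given the errors, these variables have mean zero and are independent across units. Within a unit, they are uncorrelated at lags above $L$, because $Z_{it}$ is $\mathcal F_{i,t+L+1}$-measurable. Also $\mathbb EZ_{it}^2\le Ce^{2\tau}$. The risk is thus at most
$$C\sqrt\tau\,e^{-\kappa\tau}+Ce^\tau\sqrt{(2L+1)/n}\le Cn^{-\gamma/2}\log n.$$

*Lower bound, Step 1: records.* Use the countdown of Section 5. Cycles have finite mean length, so a stationary version exists. Its onset probability $p_0>0$ depends only on $b$.

Give each cycle a *record*, which contains the length of its rest and whether it has an onset. If it has none, the record also contains the length of each phase. If it has one, the record also contains three numbers: the number $d$ of untreated periods in the first phase, the number $g$ of untreated periods in later phases, and the length of the treated spell.

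Let $\mathcal R$ consist of all records and their positions in calendar time. It determines the treatment paths. The joint law of $\mathcal R$ and the marks $J$ does not depend on $a$. Stationarity only reweights the cycle covering time zero by its length, which is a function of its record. Given $\mathcal R$, the marks of different cycles are therefore independent, each with its conditional law given its own record.

The observed outcome is $Y_{it}=h(U_{it})(1-D_{it})+\varepsilon_{it}$. Call a sign *visible* if its cycle meets periods $1,\dots,T$ and has either no onset or $d\ge1$. There are at most $n$ visible signs. The data are a function of $\mathcal R$, the visible signs and the errors.

*Step 2: the visible signs.* Write $\nu_ka_k=\lambda x_k$, with $\lambda$ and $x$ to be chosen. A cycle without an onset is equally likely to be live or a decoy, because $\frac23\cdot\frac12=\frac13$. Its mark $J$ and phase lengths have the same law in both cases. Its sign therefore has conditional mean zero.

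Now consider a cycle with an onset, and let $N_g\sim\operatorname{Bin}(g,1-b)$. If $J=0$, then $g=0$ and $d+1$ is geometric. If $J\ge1$, then $d$ is geometric and $g+1$ is an independent sum of $J$ geometric variables. For $d\ge1$, it follows that
$$\Pr(d,g\mid J,\text{onset})=(1-b)b^{d-1}\bigl[b\,\mathbf 1\{J=g=0\}+(1-b)\Pr(N_g=J-1)\bigr].$$
We have $(1-b)\mathbb E\,x_{N_g+1}=\bar x_{g+1}-b\bar x_g$. By Bayes' rule, the conditional mean of the sign is
$$\psi(g)=\frac{\lambda\,(\bar x_{g+1}-b\,\bar x_g\mathbf 1\{g\ge1\})}{b\nu_0\mathbf 1\{g=0\}+(1-b)\mathbb E\,\nu_{N_g+1}}. \tag{A4}$$
The term in $\bar x_0$ has canceled. Since $\nu$ is decreasing, the denominator is at least $(1-b)\nu_{g+1}\ge c(g+1)^{-3}$.

*Step 3: choosing the parameters.* If $b>1/2$, take $x$ from Lemma 4 with $e^{-b\tau}=1/(4\sqrt n)$. Set $\lambda=c\tau^{-3}e^{-(2b-1)\tau}$. For small enough $c$, Lemma 4 and (A4) give $|a_k|\le1$ and $|\psi(g)|\le1/(4\sqrt n)$ for all $k$ and $g$. Here $\lambda$ has order $n^{-\gamma/2}(\log n)^{-3}$.

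If $b<1/2$, take $x_k=(-1/\rho)^k$. This sequence decays geometrically, so a constant $\lambda>0$ gives $|a_k|\le1$. Since $\bar x_s=0$ for $s\ge1$, we have $\psi\equiv0$.

Compare the models with parameters $a$ and $-a$. Given $\mathcal R$, the visible signs are independent, with means $\psi_j$ in the first model and $-\psi_j$ in the second. The squared Hellinger affinity of these two laws is $\prod_j(1-\psi_j^2)$. Their total variation distance is therefore at most
$$\Bigl(1-\prod_j(1-\psi_j^2)\Bigr)^{1/2}\le\Bigl(\sum_j\psi_j^2\Bigr)^{1/2}\le\frac14. \tag{A5}$$

*Step 4: separation.* The scaled target is
$$\Gamma=\frac{n_1}{n}ATT_1^n=-\frac1n\sum_{\text{onsets}}\sigma\,\mathbf 1\{J=0\}.$$
Given $\mathcal R$, it has variance at most $1/n$. Its conditional mean is $-m$ in the first model and $m$ in the second, where
$$m=\frac{a_0}{n}\sum_{\text{onsets}}\Pr(J=0\mid\mathcal R)\ge0.$$
Whether a cycle has an onset is independent of $J$, so $\mathbb Em=a_0\nu_0p_0=\lambda p_0$.

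For any estimator $\hat\Gamma$, we have $|\hat\Gamma+m|+|\hat\Gamma-m|\ge2m$. Together with (A5), this gives
$$\mathbb E_a\bigl[|\hat\Gamma-\Gamma|\bigm|\mathcal R\bigr]+\mathbb E_{-a}\bigl[|\hat\Gamma-\Gamma|\bigm|\mathcal R\bigr]\ge\tfrac32m-2n^{-1/2}.$$
Hence $R_n(b)\ge\frac34\lambda p_0-n^{-1/2}$. Since $\gamma<1$, both lower bounds follow. For $b<1/2$, the two data distributions coincide, while the population values of $ATT_1$ are $-\lambda$ and $\lambda$. ∎

**Proof of Remark 3.** Compare the parameter $a$ above with $a=0$. When $a=0$, the signs are fair and independent of all timing, so $h(U_{it})$ has mean zero given the treatment paths and FEct is unbiased. The squared affinity between a fair sign and one with mean $\psi$ is $(1+\sqrt{1-\psi^2})/2\ge1-\psi^2$, so (A5) applies. Under $a$, we have $\mathbb E[h\mid A_0]=\lambda$ and $|\mathbb E[h\mid F]|\le1/(4\sqrt n)$. The population bias is the difference of these two means. ∎

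**Proof of Proposition 5.** Take the late shock of Section 5, and the same model with $h$ and $\delta$ negated. Condition on the treatment path and on all times at which the confounder moves.

In a cycle with an onset, $h=0$ at every untreated cell, and treated outcomes are pure noise. A cycle without an onset is equally likely to be live or a decoy, as in Step 2 above. Its shock is thus a fair sign, independently across cycles. This proves (a) and shows that negating $h$ and $\delta$ leaves the distribution of the data unchanged.

Each treated spell begins in the live state, where it lasts $(1+b)/(1-b)$ periods on average. It then continues in state $+$ for $1/(1-b')$ periods on average. For every $s\ge2$, the $s$th treated period is in state $+$ with positive probability. Hence $ATT_s$ is negative in the first model and positive in the second. The overall effects are
$$ATT=\mp\,\frac{1/(1-b')}{(1+b)/(1-b)+1/(1-b')},$$
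which tend to $\mp1$ as $b'\to1$. ∎
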